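# Repeated Separators: A Two-Layer Barrier for 'Catch, Tag, Release' Without Positional Encodings or a Start Token

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Khan and Papyan (2025) proved that a two-layer causal transformer, with no positional encoding and no start token, can use an attention sink to average the numbers after a separator. We ask how far this extends when the separator repeats, as punctuation does, and the target is the average after its last occurrence. For inputs of length at most $T$ over a finite set of numbers in $[-1,1]$ containing $\pm1$, the best worst-case error of such a model in exact arithmetic is $1-(\log T)^{-\Theta(1)}$. Always answering zero has error $1$. The lower bound allows any width, heads, feedforward networks, tokenwise normalization and weights. It comes from distinct sequences on which all two-layer models agree exactly, and we give an explicit pair of length 9,627. The obstruction is arithmetic: a sufficiently wide two-layer model is exact whenever the number of separators is a prime power, yet none has error below $1/2$ with 3,690 separators. A third layer, or a unique start token, restores the mechanism with one head per layer and width five.

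## 1 Introduction

### 1.1 Counting Fish With Identical Tags

An ecologist who finds a tag on one fish in ten has learned a proportion. It could mean ten tags in a hundred fish, or twenty in two hundred. Turning it into a count requires a known quantity, such as the number of tags handed out. Softmax attention also measures proportions. A token that occurs exactly once supplies the known quantity, and a token that repeats does not.

### 1.2 The Recurrence of Attention Sinks

*Attention sinks* are tokens that draw a large share of attention (Xiao et al., 2024). Zhang et al. (2025) describe their function as 'catch, tag, release': a sink attracts later tokens and writes a common vector into them, and a deeper layer retrieves the tokens by that vector. Their Theorem 7.1 realizes this in two layers, for the task of averaging the numbers after a single `[SEP]`.

The sinks they observe include periods and commas, which occur many times in a prompt. Identical separators carry identical tags, so their construction cannot single out the last segment. Their experiment with two separators uses a different token for the second one. It is natural to expect that a larger two-layer model would handle repetition.

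### 1.3 Where Does a Causal Model Get Token Order From?

Without positional encodings, earlier work offers three sources.

**From a Start Token.** Attending equally to a unique token and to $k$ others produces the number $1/(k+1)$. This yields counts (Weiss et al., 2021) and absolute positions (Kazemnejad et al., 2023).

**From Distinct Delimiters.** The relative frequencies of opening and closing brackets mark the region in which a token lies (Golkar et al., 2024).

**From a Second Layer.** One layer ignores the order of the tokens before the current one, but a second layer sees a summary of every prefix. Irie (2025) argues informally that with two or more layers, any change to the input remains visible at all later positions.

### 1.4 Open Questions

The model of Zhang et al. has no start token, and a repeated separator gives no distinct delimiters. Only the third source remains.

**Q1:** *Do two layers always retain the order of the tokens?*

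**Q2:** *How accurately can two layers average after the last separator?*

**Q3:** *Does the task only become harder as separators are added?*

**Q4:** *What must be added to the model to recover the mechanism?*

### 1.5 Contributions

The answers concern causal models in exact arithmetic, with no positional encoding and, unless stated, no start token. Errors are worst-case over a finite set of numbers in $[-1,1]$ that contains $\pm1$.

**A1:** No. There are two explicit inputs of length 9,627, with targets $-1$ and $0$, on which every two-layer model gives the same output. More generally, any reordering of any block of tokens can be hidden by suitable prefixes (Section 3).

**A2:** For large context windows $T$, the optimal error lies between $1-C\log\log T/\log T$ and $1-c/\log^2T$ (Section 4).

**A3:** No. If the number $K$ of separators is a prime power, a wide two-layer model with feedforward networks is exact on any given window. If $K\equiv3690\pmod{9240}$, every two-layer model has error at least $1/2$ on a long enough window (Section 4).

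**A4:** Either a third layer or a unique start token gives arbitrarily small error on any given window, with attention only, one head per layer and width five (Section 5).

## 2 Formalizing the Repeated-Separator Problem

### 2.1 Setup

**Task:** Fix a finite set $\mathcal A$ with $\{-1,1\}\subseteq\mathcal A\subseteq[-1,1]$, and write $\#$ for `[SEP]`. An *input* is a word over $\mathcal A\cup\{\#\}$ that begins and ends with a number and contains at least one $\#$. Its *last segment* consists of the numbers after the last $\#$. The target $F(x)$ is their average.

**Embeddings:** The embedding $h_i^0$ is an arbitrary function of the token $x_i$.

**Model:** An *$L$-layer model* computes

$$
h_i^{\ell}=\Phi_\ell\Big(h_i^{\ell-1},\ \frac1i\sum_{j\le i}\delta_{h_j^{\ell-1}}\Big),\qquad \ell=1,\dots,L, \tag{1}
$$

and outputs a function of $h^L$ at the last position. Here $\delta$ is a unit point mass. The maps $\Phi_\ell$ and the readout are arbitrary.

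A causal softmax head is a ratio of two integrals against the measure in (1). So (1) covers any number of heads, residual connections, feedforward networks, layer normalization, query-key normalization and output gating. In particular it covers the model of Zhang et al.

**Error:** Let $E(T)$ be the infimum, over two-layer models $f$, of $\max_x|f(x)-F(x)|$ on inputs of length at most $T$. Define $E(T,K)$ in the same way for inputs with exactly $K$ separators. The model may depend on $T$ and $K$. The constant output $0$ shows that both quantities are at most $1$.

### 2.2 What a Model Can See

Define the *signatures* of a nonempty word $w$ by

$$
S_0(w)=\text{the last letter of }w,\qquad
S_{\ell+1}(w)=\Big(S_\ell(w),\ \frac1{|w|}\sum_{i\le|w|}\delta_{S_\ell(w_{\le i})}\Big).
$$

**Lemma 2.1.** *The output of an $L$-layer model depends only on $S_L(w)$. Conversely, on a finite set of words, every real function of $S_L$ is computed exactly by a sufficiently wide $L$-layer softmax transformer with ReLU feedforward networks.*

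The proof is in Appendix A.

The *count vector* of a word lists how often each letter occurs, and $e_a$ is the count vector of the letter $a$. The signature $S_1$ records the last letter and the letter frequencies. We call it the *state*. Write $\langle a,v\rangle$ for a unit mass at the state $(a,v/\|v\|_1)$, so that

$$
\langle a,\lambda v\rangle=\langle a,v\rangle\qquad(\lambda>0).
$$

Let $N(w)$ be the multiset of states of the nonempty prefixes of $w$. We call $w$ and $w'$ **twins** if $N(w)=N(w')$.

Twins have the same count vector, so a common nonempty continuation adds the same states to both and gives them the same $S_2$. Hence **every two-layer model gives equal outputs on twins followed by any common nonempty continuation.**

## 3 Constructing Sequences That Two Layers Cannot Tell Apart

### 3.1 Tracking a Single Swap

Suppose $w'$ is obtained from $w$ by replacing an adjacent pair $ab$ with $ba$, where $a\ne b$. Let $v$ count the letters up to and including the pair. Only two states change, and

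$$
N(w)-N(w')=D_{ab}(v):=\langle a,v-e_b\rangle+\langle b,v\rangle-\langle b,v-e_a\rangle-\langle a,v\rangle. \tag{2}
$$

The trace of a swap therefore depends only on the directions of $v$, $v-e_a$ and $v-e_b$. Swaps at other positions can share these directions and cancel it.

### 3.2 An Explicit Pair

> **Theorem 3.1 (Explicit Twins).** There are twins of length 9,626 over $\{1,\#\}$ that both begin with $1$ and contain 3,690 separators, one ending in $1\,\#$ and the other in $\#\,1$.

*Proof.* Consider the following eight count vectors, with $n$ ones and $k$ separators.

| Sign | $(n,k)$ | $n:k$ | $(n-1):k$ | $n:(k-1)$ |
|:-:|:-:|:-:|:-:|:-:|
| − | (495, 308) | 45 : 28 | 247 : 154 | 495 : 307 |
| + | (540, 336) | 45 : 28 | 77 : 48 | 108 : 67 |
| + | (742, 462) | 53 : 33 | 247 : 154 | 742 : 461 |
| − | (848, 528) | 53 : 33 | 77 : 48 | 848 : 527 |
| + | (990, 615) | 66 : 41 | 989 : 615 | 495 : 307 |
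| − | (1188, 738) | 66 : 41 | 1187 : 738 | 108 : 67 |
| − | (2968, 1845) | 2968 : 1845 | 989 : 615 | 742 : 461 |
| + | (5936, 3690) | 2968 : 1845 | 1187 : 738 | 848 : 527 |

Both coordinates increase down the table. We can therefore build a word $w$, beginning with $1$, from eight blocks whose cumulative counts are these vectors. End a block with $1\,\#$ if its sign is $+$, and with $\#\,1$ if its sign is $-$. Let $w'$ reverse these eight pairs.

By (2), $N(w)-N(w')$ is the signed sum of $D_{1\#}(n,k)$ over the rows. In each of the last three columns, every ratio occurs once with each sign. The sum is zero. ∎

Appending $-1$ gives two inputs with targets $-1$ and $0$, on which all two-layer models agree. These inputs also differ in their second-to-last token, so no two-layer model can always report the previous token.

### 3.3 Hiding an Arbitrary Reordering

> **Theorem 3.2 (General Twins).** Let $z$ be a word over a finite alphabet $\Sigma$. Let $y_0,\dots,y_n$ be rearrangements of one word over $\Sigma$. Suppose $y_h$ is obtained from $y_0$ by $q_h$ swaps of distinct adjacent letters, and let $q=\sum_hq_h\ge1$. Then there are words $u_0,\dots,u_n$ over $\Sigma$, all beginning with $z$, such that $u_0y_0,\dots,u_ny_n$ are twins. Their length is at most
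> $$|\Sigma|\,(|y_0|+|z|)\,(2q)^{Cq},$$
> where $C$ is an absolute constant.

The proof is in Appendix B. The $y_h$ may be all the orderings of a block. A fixed opening prompt $z$ gives no protection if its tokens can recur later.

## 4 Measuring the Optimal Two-Layer Error

Let $J(K)$ be Jacobsthal's function: the least $m$ such that any $m$ consecutive integers include one coprime to $K$.

> **Theorem 4.1 (Two-Layer Barrier).**
>
> **(a)** There are absolute constants $c,C>0$ such that, for all sufficiently large $T$,
> $$1-C\,\frac{\log\log T}{\log T}\ \le\ E(T)\ \le\ 1-\frac{c}{\log^2T}.$$
>
> **(b)** If $K\equiv3690\pmod{9240}$ and $T\ge K+5937$, then $E(T,K)\ge\frac12$.
>
> **(c)** For every $T$, we have $E(T,1)=0$ and
> $$E(T,K)\le1-\frac1{J(K)-1}\qquad(K\ge2).$$
> In particular, $E(T,K)=0$ whenever $K$ is a prime power.
>
> The upper bounds are achieved by softmax transformers with ReLU feedforward networks.

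The proof is in Appendix C. Part (a) says that on long windows, the best two-layer model has a vanishing worst-case advantage over ignoring the input. Parts (b) and (c) show that the difficulty is not monotone in $K$. Two layers cannot handle 3,690 separators, but they can handle 3,691, which is prime.

## 5 Restoring 'Catch, Tag, Release'

### 5.1 Adding a Layer or a Start Token

> **Theorem 5.1 (Repeated 'Catch, Tag, Release').** For $s\ge1$ there is a three-layer attention-only transformer $f_s$, with one head per layer, width five and weights of magnitude at most $s$, such that
> $$|f_s(x)-F(x)|=O\big(T^2s^2e^{-s}+Te^{-s/T^2}\big)$$
> on all inputs of length at most $T$. The numbers may be arbitrary in $[-1,1]$, and the implied constant is absolute. Two layers achieve the same bound if a token `[BOS]` that occurs nowhere else is prepended and counted in $T$.

The proof is in Appendix D. It combines the sink of Zhang et al. with the counting device of Weiss et al. (2021). The first layer marks the $m$ tokens before the first separator, which then serve as the known quantity. As $s\to\infty$, the other two layers behave as follows.

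- **Catch:** The marked tokens and the separators take all the attention, in equal shares.
- **Tag:** A token preceded by $k$ separators receives the tag $m/(m+k)$.
- **Release:** The last layer averages the numbers with the smallest tag.

One layer cannot solve the task even with `[BOS]`, since it confuses $(1,1,\#,-1)$ with $(1,\#,1,-1)$. The least depth that gives arbitrary accuracy on every window is thus two with a start token and three without one.

The start token helps only if the *first* layer attends to it. Suppose the other tokens cannot attend to `[BOS]` in that layer, for example because it was evicted from that layer's cache. Their first-layer outputs are then functions of their states, and `[BOS]` adds one fixed vector to what the second layer sees. Twins remain indistinguishable, and the lower bounds of Theorem 4.1 apply.

### 5.2 Recovering the Whole Sequence

> **Theorem 5.2 (Three Layers Retain Order).** The signature $S_3(w)$ determines every word $w$ that has at least two distinct letters. On any finite set of such words, every real function is therefore computed exactly by a sufficiently wide three-layer softmax transformer with ReLU feedforward networks.

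The proof is in Appendix A. By Theorem 3.1, three cannot be replaced by two.

## 6 Additional Related Works

**Necessity of Attention Sinks.** Ran-Milo (2026) proves that softmax attention models solving a trigger-conditional task must attend to the start token. Súkeník et al. (2026) show, under geometric assumptions, that a sink is the only way to implement a hard attention switch. Those results constrain the attention pattern of a successful model. Theorem 4.1 shows that once the sink token repeats, a successful two-layer model need not exist.

**Limits of Transformers.** Unmasked attention without positional encodings sees only proportions (Pérez et al., 2019), and Yehudai et al. (2024) use this to rule out counting. The description of a layer through empirical measures is standard; see Furuya et al. (2026), who also show that position used only in attention scores cannot produce a clock. Multi-layer lower bounds such as those of Hahn (2020) and Chen et al. (2024) fix the parameters or bound the size and precision. The closest statement to Section 3 is that of Irie (2025). Theorem 3.1 refutes it at depth two, and Theorem 5.2 proves a version of it at depth three. We know of no earlier pair of distinct, equally long sequences on which all two-layer causal models agree.

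**Connection to Discrete Tomography.** Equation (2) says that a set of swaps is observed only along lines through the points $0$, $e_a$ and $e_b$. Such observations are the discrete point X-rays of Dulio, Gardner and Peri (2006), and signed configurations invisible to X-rays are called switching components. Lemma B.1 is a projective form of the classical cube construction of switching components (see Alpers and Larman, 2015). The use of the Chinese remainder theorem to make prescribed lattice points invisible from the origin is also classical (Herzog and Stewart, 1971).

## 7 Conclusion

Without positional encodings or a start token, the two-layer 'catch, tag, release' theorem does not extend to arbitrarily repeated separators, however large the layers are made. The first layer reports only proportions, and swaps at different scales can cancel exactly. A unique start token supplies a unit against which the later sinks can be counted, and a third layer can build such a unit from the input.

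## A Properties of Signatures

### A.1 Proof of Lemma 2.1

Suppose $h_i^\ell=G_\ell(S_\ell(w_{\le i}))$ for some map $G_\ell$, as holds for $\ell=0$. The measure read by layer $\ell+1$ is the image under $G_\ell$ of the measure in $S_{\ell+1}(w_{\le i})$. So $h_i^{\ell+1}$ is a function of $S_{\ell+1}(w_{\le i})$, and the first claim follows by induction.

For the converse, each $S_\ell$ takes finitely many values on the prefixes of the given words. Reserve one block of coordinates for a one-hot code of each $S_\ell$, and another for its prefix average. The embedding writes the code of $S_0$.

In layer $\ell+1$, a head with zero logits writes the prefix average of the code of $S_\ell$. That code and its average determine $S_{\ell+1}$. A ReLU network with one hidden layer can interpolate any map on a finite set, so it can write the code of $S_{\ell+1}$. Finally, every function of $S_L$ is linear in the code of $S_L$. ∎

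### A.2 Recovering the Length

**Lemma A.1.** *If $w$ has at least two distinct letters, then $S_2(w)$ determines $|w|$.*

*Proof.* Let $n=|w|$, and let $p_a\in(0,1)$ be the frequencies of the letters occurring in $w$. These frequencies are part of $S_2(w)$. Let $\pi_i$ be the frequency of the letter $w_i$ in $w_{\le i}$, which is a function of the state at position $i$. Then

$$
\prod_{i\le n}\pi_i=\frac{\prod_a(np_a)!}{n!}.
$$

So $S_2(w)$ determines

$$
-\frac1n\sum_{i\le n}\log\pi_i=\frac{G(n)}n,\qquad G(u):=\log\Gamma(u+1)-\sum_a\log\Gamma(up_a+1).
$$

It suffices to show that $G(u)/u$ is strictly increasing for $u>0$. The integral formula for the trigamma function $\psi'=(\log\Gamma)''$ gives

$$
\varphi(u):=u\,\psi'(u+1)=\int_0^\infty e^{-t}\,\frac{t/u}{e^{t/u}-1}\,dt .
$$

This is strictly increasing in $u$, because $y/(e^y-1)$ is strictly decreasing in $y>0$. Hence

$$
uG''(u)=\varphi(u)-\sum_ap_a\varphi(up_a)>0.
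$$

Thus $G$ is strictly convex with $G(0)=0$, and $G(u)/u$ is strictly increasing. ∎

### A.3 Proof of Theorem 5.2

The signature $S_3(w)$ gives the set of signatures $S_2(w_{\le i})$. Each of them shows whether its prefix consists of a single repeated letter. If it does not, it reveals both $i$ and $w_i$, by Lemma A.1. This recovers every position after the initial run of equal letters. The remaining signatures give the letter of that run. So $S_3(w)$ determines $w$, and Lemma 2.1 gives the second claim. ∎

## B Proof of Theorem 3.2

### B.1 Part 1: Cancelling One Swap With Seven Others

**Lemma B.1.** *Let $a\ne b$ be letters, let $\xi\in\mathbb R^\Sigma$, and let $\alpha,\beta,\gamma>0$. For $i,j,l\in\{0,1\}$ put*

$$
W_{ijl}=1+i\alpha+j\beta+l\gamma,\qquad p_{ijl}=\frac{\xi+i\alpha e_a+j\beta e_b}{W_{ijl}}.
$$

*If all eight points have positive integer coordinates, then*

$$
\sum_{i,j,l}(-1)^{i+j+l}D_{ab}(p_{ijl})=0 .
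$$

*Proof.* We have

$$
\begin{aligned}
W_{ijl}\,p_{ijl}&=\xi+i\alpha e_a+j\beta e_b,\\
W_{ijl}\,(p_{ijl}-e_a)&=\xi+j\beta e_b-(1+j\beta+l\gamma)e_a,\\
W_{ijl}\,(p_{ijl}-e_b)&=\xi+i\alpha e_a-(1+i\alpha+l\gamma)e_b.
\end{aligned}
$$

The right-hand sides are independent of $l$, $i$ and $j$, respectively. Each of the four terms in (2) is therefore independent of one index, and it cancels in the alternating sum over that index. ∎

### B.2 Part 2: Choosing the Scales

**Lemma B.2.** *For every $q\ge1$ there are positive integers $M_1,\dots,M_q\le(2q)^{C_1}$ such that the $7q$ numbers $1+dM_r$, with $1\le d\le7$ and $1\le r\le q$, are pairwise coprime. The constant $C_1$ is absolute.*

We use the following standard consequence of Brun's sieve (Halberstam and Richert, 1974, Chapter 2). Let $P$ be a product of $g$ pairwise nonproportional linear polynomials with integer coefficients, and suppose no prime divides all values of $P$. Then there is $\kappa\in(0,1)$ such that, for all large $X$, at least $\kappa X/(\log X)^g$ integers $M\in[1,X]$ have $P(M)$ free of prime factors below $X^\kappa$.

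*Proof.* Apply this to $P(M)=\prod_{d=1}^7(1+dM)$, which has $P(0)=1$. Call the resulting integers *good*, and take $X$ large.

A common prime factor of $1+dM$ and $1+d'M$ divides $d'-d$. For good $M$, the seven factors are therefore pairwise coprime.

Since $P(M)\le X^8$, a good $M$ has at most $8/\kappa$ primes dividing $P(M)$. Each such prime $p$ divides $P(M')$ for at most $7(X/p+1)\le14X^{1-\kappa}$ integers $M'\in[1,X]$. Choose good integers greedily, each time discarding all $M'$ for which $P(M')$ shares a prime with the chosen value. This produces at least

$$
\frac{\kappa^2X^\kappa}{112(\log X)^7}\ge X^{\kappa/2}
$$

integers once $X$ exceeds an absolute constant $X_0$. Take $X=\max(X_0,q^{2/\kappa})$. ∎

### B.3 Part 3: Placing All Swaps in One Word

**Listing the swaps.** Number all the swaps $r=1,\dots,q$, and let $I_h$ be the set of those leading from $y_0$ to $y_h$. Swap $r$ changes a pair $a_rb_r$ into $b_ra_r$. Let $c_r$ count the letters of the current rearrangement up to and including that pair. For any word $u$ with count vector $v$, telescoping (2) gives

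$$
N(uy_0)-N(uy_h)=\sum_{r\in I_h}D_{a_rb_r}(v+c_r). \tag{3}
$$

**Making the points integral.** Take $M_1,\dots,M_q$ from Lemma B.2, and put

$$
R=1+7\max_rM_r,\qquad B=|y_0|+|z|+R .
$$

For a vector $v$ still to be chosen, define

$$
p^r_{ijl}=\frac{v+c_r+iM_re_{a_r}+2jM_re_{b_r}}{1+(i+2j+4l)M_r}.
$$

These are the points of Lemma B.1 for $\xi=v+c_r$ and $(\alpha,\beta,\gamma)=(M_r,2M_r,4M_r)$. Call the $7q$ points with $(i,j,l)\ne(0,0,0)$ *auxiliary*.

Their denominators are pairwise coprime and lie in $(1,R]$. Apply the Chinese remainder theorem in each coordinate. It gives an integer vector $v$ that makes every auxiliary point integral and satisfies

$$
2BR^2\le v_\sigma<2BR^2+R^{7q}\qquad(\sigma\in\Sigma).
$$

**Ordering the points.** Coordinate $\sigma$ of an auxiliary point with denominator $W$ lies in $[v_\sigma/W,\ (v_\sigma+B)/W]$. The same holds for $v$ itself with $W=1$. All these denominators are distinct, and for $1\le W<W'\le R$,

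$$
\frac{v_\sigma}W-\frac{v_\sigma+B}{W'}\ge\frac{v_\sigma}{R^2}-B\ge1 .
$$

Every coordinate is also at least $v_\sigma/R>|z|$. List the count vector of $z$, then the auxiliary points by decreasing denominator, and then $v$. Each entry of this list exceeds the previous one in every coordinate.

**Building the words.** Start $u_0$ with $z$, and add blocks so that the cumulative counts run through this list. Every block contains every letter. End the block that reaches the auxiliary point $p^r_{ijl}$ with $a_rb_r$ if $i+j+l$ is even, and with $b_ra_r$ if it is odd.

Obtain $u_h$ by reversing those pairs that have $r\in I_h$. The pairs are disjoint, and $u_h$ still has count vector $v$. By (2),

$$
N(u_0y_h)-N(u_hy_h)=\sum_{r\in I_h}\ \sum_{(i,j,l)\ne(0,0,0)}(-1)^{i+j+l}D_{a_rb_r}(p^r_{ijl}).
$$

Equation (3) with $u=u_0$ supplies the missing terms $p^r_{000}=v+c_r$. Adding the two identities and applying Lemma B.1 gives $N(u_0y_0)=N(u_hy_h)$.

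The common length is at most $|\Sigma|(2BR^2+R^{7q})+|y_0|$. Since $R\le8(2q)^{C_1}$, the stated bound follows. ∎

## C Proof of Theorem 4.1

### C.1 Part 1: The Lower Bounds

If a model gives the same output on inputs $x$ and $x'$, its error on one of them is at least $|F(x)-F(x')|/2$.

**Lower bound in (a).** Apply Theorem 3.2 with

$$
\Sigma=\{1,\#\},\qquad z=1,\qquad y_0=1^m\#,\qquad y_1=\#1^m,\qquad q=m,
$$

where $1^m$ denotes $m$ ones. Append $-1$ to the resulting twins. This gives two inputs of length at most $(2m)^{C_2m}$, for an absolute constant $C_2$. Their targets are $-1$ and $(m-1)/(m+1)$.

Hence $E(T)\ge1-1/(m+1)$ whenever $T\ge(2m)^{C_2m}$. For large $T$ we may take $m=\lfloor c_2\log T/\log\log T\rfloor$ with a small absolute constant $c_2>0$.

**Part (b).** Write $K=3690+9240h$ with $h\ge0$. In Lemma B.1 take

$$
a=1,\qquad b=\#,\qquad\xi=(5936,K),\qquad(\alpha,\beta,\gamma)=(4,6,1).
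$$

The denominators are $W=12,11,8,7,6,5,2,1$. For $h=0$, the points are the rows of the table in Section 3.2, in that order. Each $W$ divides $9240$, and a general $h$ adds $9240h/W$ to the second coordinate. The points thus remain integral and increasing.

The block construction of Section 3.2 now gives twins of length $K+5936$ with $K$ separators. Appending $-1$ gives targets $-1$ and $0$.

### C.2 Part 2: The Upper Bounds

Let $x,x'$ be inputs with $S_2(x)=S_2(x')$. By Lemma A.1 they have the same length $n$. They are therefore twins, with the same last letter and the same number $K$ of separators. Let $t\le t'$ be the positions of the last separators in $x$ and $x'$, respectively.

Let $j$ be the least integer with $j\ge t$ and $\gcd(j,K)=1$. Then $j\le t+J(K)-1$.

**Claim.** *If $j\le n$, then $x_{\le j}$ and $x'_{\le j}$ have the same last letter and the same count vector.*

The state of $x_{\le j}$ has separator frequency $K/j$, which is in lowest terms. This state also occurs at some prefix of $x'$, of length $j'$ and with $k'$ separators, where $1\le k'\le K$. From $k'/j'=K/j$ we get $K\mid k'$. So $k'=K$ and $j'=j$, which proves the claim.

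**Case 1:** $j=t$. By the claim, position $t$ holds the $K$-th separator of $x'$ as well, and the two last segments have equal count vectors. Thus $F(x)=F(x')$. This case always applies when $K=1$.

**Case 2:** $j>t$. Put $r=\min(j,n)>t$. The two prefixes of length $r$ have the same last letter and count vector. This follows from the claim if $r=j$, and was noted above if $r=n$.

The prefixes of length $r-1$ therefore have equal count vectors, with $K$ separators each. So $t'\le r-1$, and positions $r,\dots,n$ hold the same nonempty multiset of numbers in both inputs. Let $\mu$ be its average.

Each last segment consists of this multiset and at most $r-1-t\le J(K)-2$ further numbers. The common part makes up at least a fraction $\lambda=1/(J(K)-1)$ of each segment. Both targets thus lie in $\lambda\mu+(1-\lambda)[-1,1]$, and

$$
|F(x)-F(x')|\le2(1-\lambda).
$$

**Building the model.** Group the inputs of length at most $T$ by their value of $S_2$. On each group, output the midpoint of the smallest and largest target. By Lemma 2.1, a two-layer transformer computes this function. On inputs with $K$ separators, its error is $0$ if $K=1$, and at most $1-1/(J(K)-1)$ otherwise.

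If $K\ge2$ is a prime power, then $J(K)=2$, since no prime divides two consecutive integers. This proves (c).

Iwaniec (1978) proved that $J(K)\le C_3\log^2K$ for all $K\ge2$, with $C_3$ absolute. The model above serves all $K\le T$ at once, which gives the upper bound in (a). ∎

## D Proof of Theorem 5.1

Use five coordinates $(\nu,\chi,1,g,\tau)$. Embed a number $\nu$ as $(\nu,0,1,0,0)$ and the separator as $(0,1,1,0,0)$. All queries read the constant coordinate. The three heads are as follows.

| Layer | Logit of key $j$ | Value | Destination |
|:-:|:-:|:-:|:-:|
| 1 | $s\chi_j$ | $\chi_j$ | added to $g$ |
| 2 | $s(\chi_j-g_j)$ | $1-g_j$ | added to $\tau$ |
| 3 | $-s(\tau_j+\chi_j)$ | $\nu_j$ | output |

Let $m\ge1$ be the number of tokens before the first separator. Let $k_i$ count the separators up to position $i$, and let $K$ be their total. Put $\eta=Te^{-s}$. The error never exceeds $2$, so we may assume $Ts^2\eta\le1$.

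**Marking the prefix.** After layer 1,

$$
g_j=\frac{k_je^s}{k_je^s+j-k_j}.
$$

Hence $g_j=0$ for $j\le m$, and $0\le1-g_j\le\eta$ for $j>m$.

**Catch.** In layer 2, the unnormalized attention weight of key $j$ is $1$ if $j\le m$. It is $e^{s(1-g_j)}=1+O(s\eta)$ for a separator, and $e^{-sg_j}=O(\eta)$ for any other token.

**Tag.** For $i>m$, the weighted sum of the values is $m+O(T\eta)$. The sum of the weights is $m+k_i+O(Ts\eta)$ and is at least $1$. Therefore

$$
\tau_i=\frac m{m+k_i}+O(Ts\eta).
$$

The formula also holds for $i\le m$, where $\tau_i=1$.

**Release.** Add $sm/(m+K)$ to every logit of layer 3, which leaves the softmax unchanged. Numbers in the last segment then have logit $O(Ts^2\eta)$. Separators have logit at most $-s+O(1)$. Earlier numbers have logit at most $-s/T^2+O(1)$, because

$$
\frac m{m+K-1}-\frac m{m+K}\ge\frac1{T^2}.
$$

The attention of the last token is thus within $O(Ts^2\eta+Te^{-s/T^2})$, in total variation, of the uniform distribution on the last segment. Since $|\nu_j|\le1$, this is the stated bound.

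**With a start token.** Embed `[BOS]` as $(0,0,1,0,0)$, give every other token the initial coordinate $g=1$, and delete layer 1. The conclusion of the marking step holds with $m=1$, and the rest of the proof is unchanged. ∎

## E Limitations

### E.1 Theoretical Model

The lower bounds rely on (1). They do not cover positional encodings, sliding windows, length-dependent logit scaling, or an extra constant in the softmax denominator. They assume exact arithmetic, since rounding can depend on the order of summation. None of the results concerns training.

### E.2 Worst-Case Inputs

Twins are specially constructed, and we do not claim that they are common in natural or random text. Appendix C.2 shows that the last separators of indistinguishable inputs lie within $O(\log^2T)$ positions of each other. The large errors forced by twins therefore occur on short last segments.

### E.3 Remaining Gaps

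The upper bounds in Theorem 4.1 and the models of Theorem 5.2 use very wide lookup tables. They show what the depth permits, and say nothing about small models. The exponent of $\log T$ in Theorem 4.1(a) is located only between $1$ and $2$. The least number of separators for which no two-layer model is exact on all sufficiently long windows lies between 6 and 3,690, and we have not determined it.
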